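# The order of Hölder metric subregularity in biochemical reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state equations of reversible mass-action networks are a principal application of Levenberg–Marquardt (LM) methods under Hölder metric subregularity. They are known to satisfy this condition with some order, and we determine which orders occur. For networks of bifunctional enzymes whose modification trees have diameter at most $D$ and whose futile cycles have affinity at most $\Delta$, the answer depends only on $\gamma=D\tanh(\Delta/4)$. If $\gamma<1$, the steady state is unique and has order $1$. If $\gamma=1$, it is unique and has order $1$ or $1/3$. If $\gamma>1$, the orders at isolated steady states are exactly $1$, $1/2$ and all rational numbers in $(0,1/3]$, and the smallest order for $m$ species is $2^{-\Theta(m)}$. As a consequence, two inexact LM methods can need $\epsilon^{-2^{\Omega(m)}}$ iterations to come within $\epsilon$ of a unique steady state, even when started at distance $O(\epsilon)$.

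**Keywords:** Nonlinear equations · Hölder metric subregularity · Łojasiewicz exponent · Reaction networks · Inexact Levenberg–Marquardt method

## 1 Introduction

Let $F:\mathbb R^m\to\mathbb R^m$ be real analytic, and suppose that the system
$$F(x)=0$$
has a nonempty solution set $\Omega$. Write $J(x)$ for the Jacobian and $\psi:=\frac12\|F\|^2$ for the merit function. An inexact Levenberg–Marquardt (LM) iteration takes $x_{k+1}=x_k+d_k$, where
$$\big(J(x_k)^TJ(x_k)+\mu_kI\big)d_k=-\nabla\psi(x_k)+r_k,\qquad \|r_k\|\le\tau\mu_k\|d_k\|,\tag{1}$$
and $\tau\in(0,\frac12)$. Symoens, Rahimi and Ahookhosh [19] analyze two methods of this kind. The first, ILLM, uses the adaptive parameter of [1],
$$\mu_k=\xi_k\|F(x_k)\|^\eta+\omega_k\|\nabla\psi(x_k)\|^\eta,\qquad \xi_k\in[\xi_{\min},\xi_{\max}],\quad \omega_k\in[0,\omega_{\max}].$$
The second, ILMQR, keeps $\mu_k$ above a fixed positive number and adds a nonmonotone acceptance test; see also [2].

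The local theory rests on *Hölder metric subregularity* of order $\delta\in(0,1]$ at $x^*\in\Omega$, which means that for some $\beta>0$,
$$\beta\,\mathrm{dist}(x,\Omega)\le\|F(x)\|^\delta\qquad\text{for all $x$ near $x^*$}.\tag{2}$$
The case $\delta=1$ is the local error bound of [21]. The value of $\delta$ matters: it says how much a small residual certifies, and the superlinear convergence theorem of [19] requires at least $\delta>(\sqrt5-1)/2$.

### 1.1 Motivating question: the order of a reaction network

Take $m$ species and $n$ reversible reactions, with reactant and product matrices $A,B\in\mathbb Z_+^{m\times n}$, net stoichiometry $N=B-A$, and positive rate constants $k_f,k_r$. Let $\overline N$ consist of a maximal independent set of rows of $N$, and let the rows of $L$ be a basis of the left null space of $N$. In logarithmic concentrations $x$, the mapping considered in [1, 2, 19] is
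$$F(x)=\begin{bmatrix}\overline N\big(\exp(\ln k_f+A^Tx)-\exp(\ln k_r+B^Tx)\big)\\ L\exp(x)-l_0\end{bmatrix},\tag{3}$$
where $l_0$ lists the conserved totals. We call its zeros *steady states*; see [10] for recent work on computing them. Since $F$ is analytic, (2) holds with some order, which [19] leaves unspecified. We ask:

> Which orders occur for (3), and how far from thermodynamic equilibrium must a network be before the order can drop below one?

The order is one under detailed balance [8], and for generic parameters [9]. Reversible networks can nevertheless have degenerate steady states, even continua of them [6], although those examples use reactions of higher molecularity. For bimolecular networks, effective Łojasiewicz inequalities give $\delta\ge2^{-O(m)}$ [11, 13]. We know of no earlier result that identifies the possible orders, or shows that reversibility and mass conservation allow exponentially small ones.

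### 1.2 Contributions

We work with networks of reversible Michaelis–Menten mechanisms catalyzed by bifunctional enzymes (Definition 2.5). Two parameters describe them: a bound $D$ on the diameter of each protein's modification tree, and a bound $\Delta$ on the affinity of each futile cycle. Let $\Sigma(D,\Delta)$ be the set of orders that occur at isolated steady states, and put $\gamma:=D\tanh(\Delta/4)$.

**(i) A sharp threshold.** We prove (Theorems 3.3 and 4.2) that
$$\Sigma(D,\Delta)=\begin{cases}\{1\}&\text{if }\gamma<1,\\ \{1,\tfrac13\}&\text{if }\gamma=1,\\ \{1,\tfrac12\}\cup\big(\mathbb Q\cap(0,\tfrac13]\big)&\text{if }\gamma>1.\end{cases}$$
The last set contains every order that an analytic system can have at an isolated zero. It is therefore also the answer for the full class (3). The critical affinity $2\ln\frac{D+1}{D-1}$ tends to zero as $D$ grows, so all of these orders occur with arbitrarily small affinities.

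**(ii) Dependence on the size.** For every $\gamma>1$, the smallest order with $m$ species is $2^{-\Theta(m)}$ (Theorem 4.3). For instance, order $3^{-p}$ occurs with $14p-3$ species, a unique steady state, and rate constants in $\{1,5,7\}$.

**(iii) Consequences for LM methods.** Below the threshold, the superlinear convergence theorem of [19] always applies. At and above it, we prove local iteration lower bounds for ILLM and ILMQR. Above it, their exponents grow exponentially with $m$ (Section 5).

Several ingredients have earlier sources. Eliminating enzyme–substrate complexes is standard [20]. The factor $\tanh(\Delta/4)$ is Birkhoff's contraction coefficient [4], and it appears in thermodynamic bounds on the response of a modification cycle [15]. Lemma 3.1 is a case of the nonlinear form of Birkhoff's inequality; cf. [7]. A related contraction, in Thompson's metric, is used for another class of Michaelis–Menten networks in [18]. Our basic building block is the recursion of the Ising model on a tree [3, Chapter 4]. Generating polynomials from one nonlinear function is an idea from neural network approximation [16], and chains of power equations are the classical source of large Łojasiewicz exponents [12].

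### 1.3 Organization

Section 2 collects facts about orders and reduces (3) to a fixed-point equation. Sections 3 and 4 treat $\gamma\le1$ and $\gamma>1$, respectively. Section 5 concerns LM methods, and Section 6 concludes.

## 2 Preliminaries

We use $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ near the point under consideration.

### 2.1 Orders at isolated zeros

**Definition 2.1.** Let $x^*$ be an isolated zero of an analytic mapping $H$. Its *order* is the supremum of all $\delta\in(0,1]$ such that $\|x-x^*\|\le C\|H(x)\|^\delta$ near $x^*$ for some $C$. Its *corank* is the dimension of the kernel of the Jacobian at $x^*$.

The order is the reciprocal of the Łojasiewicz exponent. We use three published results about it.

**Fact 2.2.** *Let $x^*$ be an isolated zero of an analytic mapping $H:\mathbb R^p\to\mathbb R^{p'}$.*

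*(a) The order is a positive rational number, and the supremum is attained [5].*

*(b) If $p'\ge p$, then for a generic linear $T:\mathbb R^{p'}\to\mathbb R^p$, the point $x^*$ is an isolated zero of $T\circ H$ with the same order [14, Theorem 3.1].*

*(c) If $H$ is a polynomial mapping of degree at most two, then the order is at least $2/(3^p+1)$ ([11], applied to $\|H\|^2$).*

**Definition 2.3.** Let $H$ and $G$ be square analytic systems with zeros $x^*$ and $u^*$. We say that $H$ *reduces to* $G$ if there are analytic local coordinates $(u,v)$, equal to $(u^*,0)$ at $x^*$, in which $\|H\|\asymp\|G(u)\|+\|v\|$. The block $v$ may be absent.

Reduction is transitive. It preserves isolatedness and the order: one direction follows by setting $v=0$, and the other from $\|v\|\le\|v\|^\delta$ for small $v$. It also preserves the corank, as one sees by differentiating along rays.

The next lemma lists all possible orders. It is elementary and may well be known. Compare [1, Proposition 1], and see [17] for holomorphic mappings of the plane.

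**Lemma 2.4.** *The set of orders of square analytic systems at isolated zeros is*
$$\Sigma_\infty:=\{1,\tfrac12\}\cup\big(\mathbb Q\cap(0,\tfrac13]\big).$$
*The order is $1$ exactly when the Jacobian is nonsingular. If the order is $\frac12$, then the local Brouwer degree is even.*

*Proof.* Let $H$ have an isolated zero at $0$. A nonsingular Jacobian gives order $1$. Otherwise, after a linear change of the target, $H=(H_1,H_2)$, where $H_2$ is a submersion and $H_1$ has zero derivative at $0$. Complete $v=H_2$ to coordinates $(u,v)$ and put $G(u)=H_1(u,0)$. Then $H$ reduces to $G$, and $G=G_2+O(\|u\|^3)$ with $G_2$ homogeneous quadratic.

If $G_2$ has a nonzero root, then $\|G\|=O(\|u\|^3)$ along that ray, and the order is at most $\frac13$. If it has none, then $\|G\|\asymp\|u\|^2$, and the order is $\frac12$. In the latter case, the homotopies $(H_1(u,sv),v)$ and $(sG+(1-s)G_2,v)$ have no zeros near $0$ other than $0$. So the local degree is $\pm\deg G_2$. This number is even, because the preimages of a nonzero regular value of $G_2$ come in pairs $\pm u$. With Fact 2.2(a), every order lies in $\Sigma_\infty$.

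Conversely, $u\mapsto u^q$ has order $1/q$ for every integer $q\ge1$. It remains to treat $q=j+r/p$ with integers $j\ge3$ and $1\le r<p$. For $u=(u_0,\dots,u_{p-1})$, extend the notation by $u_{p+i}:=u_0u_i$, and let $P$ have the components
$$u_iu_l-u_0u_{i+l}\quad(1\le i,l<p),\qquad\text{and}\qquad u_0^{j-1}u_r.$$
On the curve $u_i=t^{p+i}$, all components but the last vanish, and $\|P(u)\|\asymp\|u\|^q$.

For the opposite bound, let $s=\|u\|_\infty\in(0,\frac12]$, and suppose that $\|P(u)\|_\infty\le\epsilon s^q$ with $\epsilon\le1$. If $|u_i|=s$ for some $1\le i<p$, the component with $l=i$ gives $s^2\le|u_0|s+s^3$. Hence $|u_0|\ge s/2$ in every case.

Put $w=u_1/u_0$, so that $|w|\le2$. The components with $l=1$ give $|u_{i+1}-wu_i|\le2\epsilon s^2$, and therefore
$$u_i=w^iu_0+O(\epsilon s^2),\qquad 0\le i\le p.$$
Since $u_p=u_0^2$, we obtain $w^p=u_0+O(\epsilon s)$. For small $\epsilon$, it follows that $|w|^p\ge s/4$, then $|u_r|\ge cs^{1+r/p}$, and finally $|u_0^{j-1}u_r|\ge cs^q$, with $c$ independent of $\epsilon$. This is a contradiction once $\epsilon<c$.

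Thus $P$ has an isolated zero of order $1/q$. Fact 2.2(b) turns $P$ into a square system with the same order. ∎

### 2.2 Bifunctional networks

**Definition 2.5.** A *bifunctional network* is a mass-action network with the following structure.

**(A1)** The free species are partitioned into *pools*, each representing the forms of one protein. Each pool is the vertex set of a tree with at least one edge. The edges are oriented arbitrarily.

**(A2)** Each edge $a=(S,S')$ carries one or more *steps* $\sigma$,
$$E_\sigma+S\ \underset{k_{-1}}{\overset{k_1}{\rightleftharpoons}}\ C_\sigma\ \underset{k_{-2}}{\overset{k_2}{\rightleftharpoons}}\ E_\sigma+S'.$$
Each step has its own complex $C_\sigma$ and its own positive rate constants.

**(A3)** The enzymes $E_\sigma$ on a given edge are free species of a single pool, different from the pool of that edge.

Condition (A3) allows the forms of one protein to drive the same modification in opposite directions. Every reaction is a reversible binding of two distinct molecules.

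A left null vector of $N$ is constant on each pool, and its value on $C_\sigma$ is the sum of its values on $E_\sigma$ and $S$. We therefore take $L$ to have one row per pool, which counts the free and bound copies of that protein. The totals $l_0$ are arbitrary positive numbers. Other choices of $L$ and $\overline N$ multiply $F$ by an invertible matrix.

For each step, put
$$\alpha_\sigma=\frac{k_1k_2}{k_{-1}+k_2},\qquad\beta_\sigma=\frac{k_{-1}k_{-2}}{k_{-1}+k_2},\qquad K_\sigma=\frac{\alpha_\sigma}{\beta_\sigma}.$$
Two steps $\sigma,\sigma'$ on the same edge form a futile cycle, whose *affinity* is $|\ln(K_\sigma/K_{\sigma'})|$. Detailed balance means that all affinities vanish.

For an integer $D\ge1$ and $\Delta>0$, let $\mathcal N(D,\Delta)$ be the class of bifunctional networks whose trees have diameter at most $D$ and whose affinities are at most $\Delta$. Throughout,
$$\theta:=\tanh(\Delta/4),\qquad\gamma=D\theta.$$

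Write $[X]$ for the concentration of $X$. For each edge $a=(S,S')$, define
$$z_a:=\ln\frac{[S']}{[S]},\qquad\Phi_a(z):=\ln\frac{\sum_{\sigma\in a}\alpha_\sigma[E_\sigma]}{\sum_{\sigma\in a}\beta_\sigma[E_\sigma]}.$$
The vector $z$ determines the concentrations in each pool up to a common factor. By (A3), $\Phi$ is therefore an analytic function of $z$ alone. The next result shows that it carries all the information we need.

**Proposition 2.6.** *For every bifunctional network and every $l_0>0$, the map $x\mapsto z$ is a bijection from the steady states onto the fixed points of $\Phi$. At each steady state, $F$ reduces to $z-\Phi(z)$.*

*Proof.* For a step $\sigma$ on the edge $(S,S')$, set
$$\hat c_\sigma=\frac{[E_\sigma]\big(k_1[S]+k_{-2}[S']\big)}{k_{-1}+k_2},\qquad y_\sigma=[C_\sigma]-\hat c_\sigma,\qquad\phi_\sigma=[E_\sigma]\big(\alpha_\sigma[S]-\beta_\sigma[S']\big).$$
The net rates of its two reactions are $\phi_\sigma-k_{-1}y_\sigma$ and $\phi_\sigma+k_2y_\sigma$. Put $\phi_a=\sum_{\sigma\in a}\phi_\sigma$, and let $\phi$ be the vector of the $\phi_a$. Let $w$ be the value of $L\exp(x)-l_0$ when each $[C_\sigma]$ is replaced by $\hat c_\sigma$.

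The rates of change of all species, together with $L\exp(x)-l_0$, are a fixed linear function of $(\phi,y,w)$. This linear function is injective. Indeed, the rate of change of $[C_\sigma]$ is $-(k_{-1}+k_2)y_\sigma$. When $y=0$, the rates of the free species are the incidence matrix of a forest applied to $\phi$, and $L\exp(x)-l_0=w$. Consequently,
$$\|F\|\asymp\|\phi\|+\|y\|+\|w\|,\qquad\phi_a=[S]\Big(\sum_{\sigma\in a}\beta_\sigma[E_\sigma]\Big)\big(e^{\Phi_a(z)}-e^{z_a}\big).\tag{4}$$
The first relation holds globally, and $|\phi_a|\asymp|z_a-\Phi_a(z)|$ locally.

Let $t_i$ be the logarithmic concentration of one chosen species in pool $i$. Then $(z,t)$ are coordinates for the free species, and $w=\nabla_tV$, where
$$V(z,t)=\sum_i\rho_i(z)e^{t_i}+\sum_\sigma\rho_\sigma(z)e^{t_{i(\sigma)}+t_{j(\sigma)}}-l_0^Tt.$$
Here $i(\sigma)$ and $j(\sigma)$ are the pools of the substrate and the enzyme, and the coefficients $\rho$ are positive and analytic.

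As a function of $t$, $V$ is coercive and has a positive definite Hessian. So each $z$ corresponds to exactly one $x$ with $w=0$ and $y=0$. Moreover, the Jacobian of $(z,w,y)$ with respect to $(z,t,[C])$ is block triangular and invertible. Both assertions now follow from (4). ∎

## 3 Subregularity up to the critical affinity

This section treats $\gamma\le1$. For $|\theta'|<1$ and $\kappa=(1+\theta')/(1-\theta')$, define
$$g_{\theta'}(h):=\ln\frac{\kappa e^h+1}{e^h+\kappa}=2\operatorname{artanh}\big(\theta'\tanh(h/2)\big).$$
This function is odd and analytic, and $g_{-\theta'}=-g_{\theta'}$. For $\theta'>0$, differentiation shows that it is increasing, that $g_{\theta'}''(h)<0$ and $g_{\theta'}(h)<\theta'h$ for $h>0$, and that
$$g_{\theta'}(h)=\theta'h-\tfrac1{12}\theta'(1-\theta'^2)h^3+O(h^5).\tag{5}$$
We abbreviate $g:=g_\theta$, for which $\kappa=e^{\Delta/2}$.

We first bound the modulus of continuity of $\Phi$. A Lipschitz constant would not suffice at $\gamma=1$, where the cubic term in (5) decides the order.

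**Lemma 3.1.** *For every network in $\mathcal N(D,\Delta)$ and all $z,z'$,*
$$\|\Phi(z')-\Phi(z)\|_\infty\le2g\big(\tfrac D2\|z'-z\|_\infty\big).$$

*Proof.* Fix an edge $a$ and put $t=D\|z'-z\|_\infty$. Any two enzymes of $a$ are joined by a path of at most $D$ edges. After a common rescaling, passing from $z$ to $z'$ therefore multiplies each $[E_\sigma]$ by a factor $f_\sigma\in[1,e^t]$.

Let $\pi$ and $\pi'$ be the probability vectors proportional to $\alpha_\sigma[E_\sigma]$ and $\beta_\sigma[E_\sigma]$ at $z$. Then
$$e^{\Phi_a(z')-\Phi_a(z)}=\frac{\sum_\sigma\pi_\sigma f_\sigma}{\sum_\sigma\pi'_\sigma f_\sigma}.$$
This ratio is monotone in each $f_\sigma$. It is thus maximized by taking $f=e^t$ on some set $I$ of steps and $f=1$ on its complement. If either set is empty, the ratio is $1$.

Otherwise, put $X=\pi'(I)/\pi'(I^c)$. The affinity bound gives $\pi(I)/\pi(I^c)\le e^\Delta X$, so the ratio is at most
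$$\frac{(1+Xe^{\Delta+t})(1+X)}{(1+Xe^\Delta)(1+Xe^t)}=\frac{R+1+e^{\Delta+t}}{R+e^\Delta+e^t},\qquad R:=X^{-1}+Xe^{\Delta+t}\ge2e^{(\Delta+t)/2}.$$
The right-hand side is nonincreasing in $R$, since $1+e^{\Delta+t}\ge e^\Delta+e^t$. It is therefore at most
$$\Big(\frac{1+e^{(\Delta+t)/2}}{e^{\Delta/2}+e^{t/2}}\Big)^2=e^{2g(t/2)}.$$
Exchanging $z$ and $z'$ completes the proof. ∎

All of our examples come from one construction. A *gate* is an equation
$$h_i=b_i+\sum_{l=1}^{n_i}g_{\theta_{il}}\big(h_{j(i,l)}+\zeta_{il}\big),\qquad1\le n_i\le D,\quad|\theta_{il}|\le\theta,\quad j(i,l)\ne i,$$
with real constants $b_i$ and $\zeta_{il}$.

**Lemma 3.2.** *Consider a finite system with one gate for each unknown $h_i$. Split the unknowns as $h=(u,h')$, and suppose that the gate of each entry of $h'$ involves only $u$ and earlier entries of $h'$. Let $u=f(u)$ be the system obtained by eliminating $h'$.*

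*Then there is a network in $\mathcal N(D,\Delta)$ with $\sum_i(3n_i+1)$ species such that, for every $l_0>0$, its steady states correspond bijectively to the fixed points of $f$. At each of them, $F$ reduces to $u-f(u)$.*

*Proof.* Let pool $i$ be a directed path with $n_i$ edges. Let $h_i$ be the sum of its edge variables, which is the logarithm of the ratio of its last to its first species.

To realize a summand $b+g_{\theta'}(h_j+\zeta)$ on one edge, use two steps with $k_{-1}=k_2=1$, and put $\kappa=(1+\theta')/(1-\theta')$:

- the last species of pool $j$ acts with $(k_1,k_{-2})=(\kappa e^{b+\zeta},e^\zeta)$;
- the first species of pool $j$ acts with $(k_1,k_{-2})=(e^b,\kappa)$.

Then $\Phi_a=b+g_{\theta'}(h_j+\zeta)$, and the affinity is $2|\ln\kappa|\le\Delta$. We assign the constant $b_i$ to the first edge of pool $i$. The pool contributes $n_i+1$ free species and $2n_i$ complexes.

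Now $\Phi$ depends only on $h$. Use as coordinates the vector $u$, the residuals of the gates for $h'$, and the residuals $z_a-\Phi_a$ of all edges except the first in each pool. This is a triangular analytic change of coordinates, defined globally. Denote all coordinates other than $u$ by $v$.

An invertible linear transformation turns $z-\Phi(z)$ into $v$ together with the residuals of the gates for $u$. The latter equal $u-f(u)+O(\|v\|)$. Proposition 2.6 finishes the proof. ∎

We can now settle the first two regimes.

**Theorem 3.3 (Orders up to the threshold).** *Let $\gamma\le1$. For every $l_0>0$, every network in $\mathcal N(D,\Delta)$ has exactly one steady state. Moreover:*

*(a) if $\gamma<1$, the Jacobian of $F$ is nonsingular there, and $\Sigma(D,\Delta)=\{1\}$;*

*(b) if $\gamma=1$, then $\Sigma(D,\Delta)=\{1,\frac13\}$, and the order $\frac13$ occurs with corank one.*

*Proof.* Each $e^{\Phi_a}$ is a weighted mean of the constants $K_\sigma$, so $\Phi$ is bounded. Hence $z-\Phi(z)$ has degree one on a large ball, and it has a zero $z^*$. With $t=\|z-z^*\|_\infty>0$, Lemma 3.1 gives
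$$\|z-\Phi(z)\|_\infty\ge t-2g(Dt/2)>(1-\gamma)t.\tag{6}$$
This proves uniqueness. If $\gamma<1$, it also shows that the order is $1$, and (a) follows from Lemma 2.4.

Let $\gamma=1$. By (5) and (6), $\|z-\Phi(z)\|_\infty\ge ct^3$ for small $t$, so the order is at least $\frac13$. By uniqueness, the local degree at $z^*$ is one. Lemma 2.4 thus excludes the order $\frac12$ and leaves only $1$ and $\frac13$.

The order $1$ occurs whenever all $K_\sigma$ equal $1$. For the order $\frac13$, take the two gates $h_1=Dg(h_2)$ and $h_2=Dg(h_1)$. By Lemma 3.2 and (5), $F$ reduces to
$$u-Dg(Dg(u))=cu^3+O(u^5),\qquad c>0.\qquad∎$$

## 4 Subregularity beyond the critical affinity

Throughout this section $\gamma>1$, which forces $D\ge2$. Call a function of $u\in\mathbb R^p$ *computable* if it is obtained from the coordinates $u_i$ by finitely many gates without feedback. Computable functions are analytic and are closed under composition.

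The key observation is that any gain above one suffices to prescribe a Taylor polynomial exactly.

**Lemma 4.1.** *For every integer $\nu\ge1$ and every analytic function $f^*$ with $f^*(0)=0$, there is a computable function $f$ with $f=f^*+O(\|u\|^{\nu+1})$.*

*Proof.* We construct three kinds of computable functions.

*Scaling.* Given $\lambda\in\mathbb R$, choose $\ell\ge1$ with $|\lambda|\gamma^{-\ell}\le\theta$. Apply the gate $h\mapsto Dg(h)$ a total of $\ell$ times, followed by $g_{\lambda\gamma^{-\ell}}$. The result satisfies $\Lambda_\lambda(h)=\lambda h+O(h^2)$.

*Monomials.* The function $Y(h)=g(h+1)-g(h-1)-2g(1)$ is given by one gate. It is even and equals $g''(1)h^2+O(h^4)$, where $g''(1)\ne0$. Hence
$$Z(h,h')=g\big(Y(g(h)+g(h'))\big)-g\big(Y(g(h)-g(h'))\big)$$
is computable and equals $4\theta^3g''(1)hh'+O(\|(h,h')\|^3)$. It vanishes on both axes, so it is $hh'$ times an analytic function that is nonzero at the origin. By induction, for each nonzero multi-index $\alpha$ there is a computable function
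$$M_\alpha(u)=c_\alpha u^\alpha+O(\|u\|^{|\alpha|+1}),\qquad c_\alpha\ne0.$$

*Summation.* Put $U_1=g(y_1)$ and $U_i=g(U_{i-1})+g(y_i)$. For any number of inputs, this gives a computable function $U(y)$ with $U(0)=0$ and with all first partial derivatives nonzero at $0$.

Index the inputs of $U$ by the multi-indices with $1\le|\alpha|\le\nu$, and denote these derivatives by $s_\alpha$. Let $f$ be obtained by substituting $y_\alpha=\Lambda_{\lambda_\alpha}(M_\alpha(u))$. For $k\le\nu$, the homogeneous part of $f$ of degree $k$ is
$$\sum_{|\alpha|=k}s_\alpha c_\alpha\lambda_\alpha u^\alpha+\big(\text{terms determined by the }y_\alpha\text{ with }|\alpha|<k\big).$$
Choosing the $\lambda_\alpha$ in order of increasing degree matches the Taylor polynomial of $f^*$. ∎

Closing the loop around such functions produces every isolated singularity.

**Theorem 4.2 (All orders occur).** *Let $\gamma>1$, and let $P:\mathbb R^p\to\mathbb R^p$ be analytic with an isolated zero at $0$. There is a network in $\mathcal N(D,\Delta)$ which, for every $l_0>0$, has a steady state at which $F$ reduces to $P$. In particular, $\Sigma(D,\Delta)=\Sigma_\infty$.*

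*Proof.* By Fact 2.2(a), $\|P(u)\|\ge c\|u\|^\nu$ near $0$ for some integer $\nu$. Lemma 4.1 gives computable functions
$$f_i(u)=u_i-P_i(u)+O(\|u\|^{\nu+1}),\qquad i=1,\dots,p.$$
Identify the output of the last gate of $f_i$ with $u_i$. In the construction above, the inputs of that gate are outputs of other gates, so no gate depends directly on itself.

By Lemma 3.2, $F$ reduces to $u-f(u)=P(u)+O(\|u\|^{\nu+1})$. The norm of this mapping is comparable to $\|P(u)\|$, so $F$ reduces to $P$. The last assertion follows from Lemma 2.4. ∎

Theorem 4.2 gives no useful bound on the size of the network. A cascade of critical feedback loops shows that few species suffice for very small orders.

**Theorem 4.3 (Exponentially small orders).** *Let $\gamma>1$. There is an integer $m_0=m_0(D,\Delta)$ such that, for each $p\ge1$, some network in $\mathcal N(D,\Delta)$ with at most $m_0p$ species has the following properties:*

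*(a) its rate constants belong to a finite set that does not depend on $p$;*

*(b) for every $l_0>0$, it has a unique steady state, which has corank one and order exactly $3^{-p}$.*

*Consequently, for $m\ge m_0$, the infimum $\delta_m$ of the orders at isolated steady states of networks in $\mathcal N(D,\Delta)$ with at most $m$ species satisfies*
$$3^{-m}\le\delta_m\le3^{-\lfloor m/m_0\rfloor}.$$

*Proof.* Choose $\ell\ge1$ with $\theta_0:=\gamma^{-\ell}\le\theta$. For $1\le i\le p$, take the gates
$$h_{i,0}=g_{\theta_0}(h_{i,\ell})+g_{\theta_0}(h_{i-1,\ell}),\qquad h_{i,j}=Dg(h_{i,j-1})\quad(1\le j\le\ell),$$
omitting the second summand of the first gate when $i=1$. Lemma 3.2 gives a network that satisfies (a), with $m_0=7+\ell(3D+1)$.

Let $Q$ be the composition of $\ell$ copies of $Dg$ followed by $g_{\theta_0}$. Then $Q'(0)=1$. The properties of $g_{\theta'}$ give
$$Q(s)=s-cs^3+O(s^5)\ \text{ with }c>0,\qquad|Q(s)|<|s|\ \text{ for }s\ne0.$$
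With $u_i=h_{i,0}$ and $u_0:=0$, the mapping $F$ reduces to
$$G_i(u)=u_i-Q(u_i)-Q(u_{i-1}),\qquad i=1,\dots,p.$$
Solving these equations successively shows that $u=0$ is the only zero. The Jacobian there is minus a shift matrix, so the corank is one.

Near $0$, we have $c|u_i|^3\le|G_i(u)|+|u_{i-1}|$. By induction, $|u_i|\le C\|G(u)\|^{3^{-i}}$, so the order is at least $3^{-p}$.

Conversely, set $u_p=t>0$ and
$$u_{i-1}=Q^{-1}\big(u_i-Q(u_i)\big)\asymp u_i^3,\qquad i=p,\dots,2.\tag{7}$$
Then $G_2=\dots=G_p=0$, while $G_1\asymp t^{3^p}$ and $\|u\|\asymp t$. This proves (b) and the upper bound on $\delta_m$.

For the lower bound, $F$ is a polynomial mapping of degree at most two in the concentrations, and $\exp$ is a local diffeomorphism. Fact 2.2(c) then gives $\delta_m\ge2/(3^m+1)\ge3^{-m}$. ∎

**Remark 4.4.** Take $D=2$ and $\Delta=2\ln7$. Then $\theta=\frac34$, and we may choose $\ell=1$ and $\theta_0=\frac23$. The network has $14p-3$ species, its rate constants lie in $\{1,5,7\}$, and
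$$\tanh\frac{Q(s)}2=\frac{T}{1+9T^2/16},\qquad T=\tanh\frac s2.$$
For $p=3$ and $u_3=1$, recursion (7) gives $u_2\approx0.123$, $u_1\approx2.6\times10^{-4}$ and $G_1\approx2.5\times10^{-12}$.

Set all totals equal to one. At the corresponding point with $y=w=0$, only one edge carries a nonzero net flux, and (4) gives $\|F\|<10^{-10}$. Yet a concentration ratio differs from its steady-state value by the factor $e$. So with only 39 species, the stopping test $\|F\|<10^{-6}$ used in [19] accepts a point far from the unique steady state.

## 5 Consequences for inexact Levenberg–Marquardt methods

We now convert orders into iteration counts. Besides (1), we need only the following properties of ILMQR [19, Section 4]. Its parameter satisfies $\mu_k\ge\mu_{\min}>0$, and every accepted step satisfies
$$W_k-\psi(x_{k+1})\ge\varrho_1\Big(\psi(x_k)-\tfrac12\|F(x_k)+J(x_k)d_k\|^2\Big),\tag{8}$$
where $\varrho_1>0$. The nonmonotone term is given by
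$$W_0=\psi(x_0),\qquad W_{k+1}=(1-\vartheta_k)\psi(x_{k+1})+\vartheta_kW_k,\qquad 0\le\vartheta_k\le\vartheta_{\max}<1.$$

The next bounds hold for every admissible choice of the residuals $r_k$, including exact solves.

**Theorem 5.1 (Local lower bounds).** *Let $F$ be analytic, and let $x^*$ be an isolated zero of corank one and order $1/q$. Fix the parameters of the method. There is $c>0$ such that, for each sufficiently small $\epsilon>0$, some $x_0$ with $\|x_0-x^*\|\le\epsilon/c$ has the following property. The iterates satisfy $\|x_k-x^*\|\ge\epsilon$*

*(a) for all $k\le c\,\epsilon^{2-(2-\eta)q}$, in the case of ILLM with $\xi_{\min}>0$ and $0<\eta<2-2/q$;*

*(b) for all $k\le c\,\epsilon^{2-2q}$, in the case of ILMQR.*

*Proof.* The Hessian of $\psi$ at $x^*$ is positive semidefinite of corank one. By the Morse lemma with parameters, there are analytic coordinates $(u,v)\in\mathbb R\times\mathbb R^{m-1}$ centered at $x^*$ in which $\psi=\varphi(u)+\frac12\|v\|^2$. Since the order is $1/q$, the analytic function $\varphi$ vanishes to order exactly $2q$. Hence
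$$\|F\|\asymp R:=|u|^q+\|v\|,\qquad\|\nabla\psi\|\asymp|u|^{2q-1}+\|v\|.\tag{9}$$
Let $x_0$ have coordinates $(t,0)$, where $t$ is a sufficiently large constant multiple of $\epsilon$.

(a) Put $b=2q-1-q\eta$, so that $b>1$. Consider a step $d$ from a point $x\ne x^*$ near $x^*$ with coordinates $(u,v)$. Write $J=J(x)$ and $H=J^TJ+\mu I$, and let $\bar x$ have coordinates $(u,0)$. Taylor's formula and (9) give
$$F(x)=F(\bar x)+J(x-\bar x)+O(\|v\|^2),\qquad\|J^TF(\bar x)\|\le C\big(|u|^{2q-1}+\|v\||u|^q\big).$$
The singular value decomposition gives $\|H^{-1}\|\le1/\mu$, $\|H^{-1}J^T\|\le1/(2\sqrt\mu)$ and $\|H^{-1}J^TJ\|\le1$. Together with (1), these imply
$$(1-\tau)\|d\|\le\|H^{-1}J^TF(x)\|\le C\Big(\frac{|u|^{2q-1}}\mu+\frac{\|v\||u|^q}\mu+\|v\|+\frac{\|v\|^2}{\sqrt\mu}\Big).$$

Since $\xi_{\min}>0$, we have $\mu\ge cR^\eta$. The first term is then at most $C|u|^b$, and the last is at most $C\|v\|$. If $\eta\le1$, the second term is at most $C\|v\|R^{1-\eta}\le C\|v\|$. If $\eta>1$, it is at most $C|u|^qR^{1-\eta}\le C|u|^{b+1}$. Therefore
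$$\|d\|\le C\big(\|v\|+|u|^b\big).\tag{10}$$

Let $(u^+,v^+)$ be the coordinates of $x+d$. By (1), $\|J^T(F(x)+Jd)\|\le(1+\tau)\mu\|d\|$. Another Taylor expansion and (9) yield
$$\|v^+\|\le C\|\nabla\psi(x+d)\|\le C\big(\mu+\|F(x)\|+\|d\|\big)\|d\|.\tag{11}$$
The factor in parentheses tends to zero as $x\to x^*$, uniformly over the admissible steps.

Suppose now that $\|v\|\le|u|^b$ and that $|u|>0$ is small. Then (10) and (11) give
$$|u^+-u|\le C|u|^b\le\tfrac12|u|,\qquad\|v^+\|\le2^{-b}|u|^b\le|u^+|^b.$$
Thus the inequality $\|v\|\le|u|^b$, which holds at $x_0$, persists while $u\in[t/2,2t]$. During that time, each step changes $u$ by at most $Ct^b$. It follows that $u_k\in[t/2,2t]$ for all $k\le ct^{1-b}$. Since $1-b=2-(2-\eta)q$, this proves (a).

(b) By (1), the predicted reduction in (8) equals
$$\tfrac12\|J(x_k)d_k\|^2+\mu_k\|d_k\|^2-r_k^Td_k\ \ge\ (1-\tau)\mu_{\min}\|d_k\|^2.$$
Consequently,
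$$W_k-W_{k+1}=(1-\vartheta_k)\big(W_k-\psi(x_{k+1})\big)\ge c\|d_k\|^2.$$
As $W_k\ge0$, summation gives $\sum_k\|d_k\|^2\le C\psi(x_0)\le Ct^{2q}$. By the Cauchy–Schwarz inequality, $\|x_k-x_0\|\le C\sqrt k\,t^q$. This is at most $\frac12\|x_0-x^*\|$ for $k\le ct^{2-2q}$, which proves (b). ∎

Combining the results shows that the threshold also separates the local behavior of the methods.

**Corollary 5.2.** *Consider the mappings (3) of the networks in $\mathcal N(D,\Delta)$.*

*(a) If $\gamma<1$, then for every network and every $\eta\in(0,3)$, ILLM with $\xi_{\min}>0$ converges locally superlinearly to the steady state.*

*(b) If $\gamma=1$, the bounds of Theorem 5.1 hold for some network with $q=3$.*

*(c) If $\gamma>1$ and $m\ge m_0$, they hold with $q=3^{\lfloor m/m_0\rfloor}$ for some network with at most $m$ species and a unique steady state.*

*Proof.* In (a), the steady state is isolated with order $1$ by Theorem 3.3(a), and the Jacobian is locally Lipschitz. The superlinear convergence theorem of [19, Section 3] then applies for $0<\eta<3$. Assertions (b) and (c) follow from Theorems 3.3(b), 4.3 and 5.1. ∎

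In particular, for each fixed $\eta<2$, case (c) gives lower bounds of the form $c\,\epsilon^{-2^{\Omega(m)}}$ for both methods, where $c$ depends on the network.

## 6 Conclusions

We determined the orders of Hölder metric subregularity at isolated steady states of reversible reaction networks. For bifunctional networks, the number $D\tanh(\Delta/4)$ decides the answer. Below one, the Lipschitz error bound always holds. At one, the only additional order is $1/3$. Above one, the steady-state equations can be as singular as any analytic system with an isolated zero, and the order can be exponentially small in the number of species. Reversibility, mass conservation and bimolecularity therefore do not supply the hypotheses of the superlinear LM theory, even when the steady state is unique.

These are worst-case results. The singular examples need tuned rate constants, as they must by [9], although they are singular for every choice of totals. We have not classified the orders at nonisolated steady states, or found the threshold when (A3) is dropped. Theorem 5.1(a) also does not cover the geometrically decaying coefficients $\xi_k$ used in the experiments of [19].
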